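# The Fermat rule for multifunctions on Banach spaces: positive multipliers and removal of the error terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy Fermat rule of Zheng and Ng, for local Pareto solutions of a closed multifunction between Banach spaces, contains two error terms. One of them perturbs the multiplier, which thereby loses its sign. Under the same hypotheses, we show that the perturbed multiplier can be made strictly positive on any prescribed compact set of nonzero vectors of the ordering cone. The resulting rule characterizes Pareto solutions when the graph is convex. We then determine the closed convex pointed cones for which either error term can be deleted for all closed multifunctions. For Clarke's coderivative, the error in the multiplier can be deleted if and only if the cone is locally compact or sequentially normally compact. If the domain space is nonzero, the other error can be deleted if and only if the cone is sequentially normally compact. In Asplund spaces we answer the same questions for the limiting and Fréchet coderivatives.

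**Key words.** Multifunction – Coderivative – Pareto solution – Positive multiplier – Locally compact cone – Sequential normal compactness

## 1. Introduction

We are concerned with first order conditions for the vector optimization problem

$$C-\min_{x\in X}\Phi(x). \tag{1.1}$$

Throughout, $X$ and $Y$ are real Banach spaces, the multifunction $\Phi:X\to2^Y$ is closed (its graph $\mathrm{Gr}(\Phi)$ is closed), and $C\neq\{0\}$ is a closed convex pointed cone in $Y$. The set of Pareto efficient points of $A\subset Y$ is

$$\mathrm E(A,C):=\{a\in A:\ A\cap(a-C)=\{a\}\}.$$

A point $(\bar x,\bar y)\in\mathrm{Gr}(\Phi)$ is a local Pareto solution of (1.1) if $\bar y\in\mathrm E(\Phi(U),C)$ for some neighborhood $U$ of $\bar x$. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and $C^+$ for the cone of functionals in $Y^*$ that are nonnegative on $C$.

Zheng and Ng [21, Theorem 3.1] proved the following fuzzy Fermat rule. If $(\bar x,\bar y)$ is a local Pareto solution and $\varepsilon>0$, then there are $(x,y)\in\mathrm{Gr}(\Phi)$ within $\varepsilon$ of $(\bar x,\bar y)$ and $c^*\in C^+\cap S_{Y^*}$ such that

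$$0\in D^*\Phi(x,y)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}. \tag{1.2}$$

Here $D^*$ is Clarke's coderivative $D_c^*$. In Asplund spaces it may be the Fréchet coderivative $\hat D^*$ [21, Theorem 4.1].

This rule has been extended to constrained problems and approximate solutions [22, 23], approached through openness and metric regularity of $\Phi+C$ [8, 9], and derived from an extremal principle for families of sets by Cuong, Kruger and Thao [7]. For problem (1.1), the rule of [7, Corollary 3.3] still contains both error terms.

The known ways of obtaining a multiplier in $C^+$ require more. One can assume normal compactness of the cone or of the multifunction, as in [21] and in the work of Bao and Mordukhovich [2]. One can assume that the solution is properly efficient, as in Ha [13]. One can also replace $\Phi$ by $\Phi+C$, if the latter is closed.

The functional at which the coderivative is evaluated in (1.2) has no guaranteed sign on any nonzero vector of $C$. Our first result, Theorem 3.1, remedies this with no additional hypothesis. That functional can be chosen strictly positive on any given compact set $K\subset C\setminus\{0\}$. Moreover, on any given compact set of test vectors, both errors can be made negligible compared with its minimum on $K$. For convex $\Phi$ this condition is also sufficient (Theorem 3.2), which (1.2) is not.

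We next ask whether (1.2) can be replaced by

$$0\in D^*\Phi(x,y)(c^*)+\varepsilon B_{X^*} \tag{1.3}$$

or by

$$0\in D^*\Phi(x,y)(c^*+\varepsilon B_{Y^*}). \tag{1.4}$$

Fix $X$, $Y$ and $C$. We call (1.3), or (1.4), *valid* if for every closed $\Phi$, every local Pareto solution $(\bar x,\bar y)$ and every $\varepsilon>0$, it holds for some $(x,y)\in\mathrm{Gr}(\Phi)$ within $\varepsilon$ of $(\bar x,\bar y)$ and some $c^*\in C^+\cap S_{Y^*}$.

The cone $C$ is *locally compact* if $C\cap S_Y$ is compact. It is *sequentially normally compact* (SNC) if $C^+\cap S_{Y^*}$ contains no weak\* null sequence. Cones with nonempty interior are SNC, and so are the dually compact cones of [21]. Theorems 3.3, 3.4, 4.2 and 4.3 give the following answers.

| Coderivative | (1.3) is valid if and only if | For $X\ne\{0\}$, (1.4) is valid if and only if |
|---|---|---|
| Clarke | $C$ is locally compact or SNC | $C$ is SNC |
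| limiting ($X,Y$ Asplund) | $C$ is locally compact or SNC | $C$ is SNC |
| Fréchet ($X,Y$ Asplund) | $C$ is locally compact | $\dim Y=1$ |

When $C$ is not SNC, we also show that the compactness of $K$ in Theorem 3.1 cannot be relaxed.

We claim no novelty for the sufficiency of SNC. It is in [2] for Asplund spaces, and in general it is a standard limiting argument (cf. [17, Section 2.5]). As far as we know, Theorem 3.1 and the classifications above are new. The main difficulty is necessity. Example 3.1 of [21] excludes a multiplier at the solution itself, whereas we must exclude multipliers at every nearby point, in an arbitrary Banach space.

Several ideas we use are older. Tilting by a small strictly positive functional comes from density theorems of Arrow–Barankin–Blackwell type (cf. [14, 5]). Testing errors against prescribed vectors is familiar from weak fuzzy sum rules [4]. Limiting optimality conditions that are sufficient under convexity appear in [20, 12]. Borwein and Fabian [3] used weak\* null sequences to build functions that are Gâteaux but not Fréchet differentiable, and Lemma 2.4 is in that spirit.

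Section 2 collects the tools. Sections 3 and 4 treat Banach and Asplund spaces, respectively, and Section 5 gives the consequences for efficient points of closed sets.

## 2. Preliminaries

Let $A$ be a closed subset of a Banach space $Z$, with distance function $d_A$, and let $a\in A$. Clarke's tangent cone $T_c(A,a)$ consists of those $h$ for which

$$d_A(a_k+t_kh)=o(t_k)\quad\text{whenever } A\ni a_k\to a \text{ and } t_k\downarrow0.$$

Its polar is Clarke's normal cone $N_c(A,a)$. The Fréchet normal cone is

$$\hat N(A,a):=\Big\{z^*\in Z^*:\ \limsup_{A\ni z\to a}\frac{\langle z^*,z-a\rangle}{\|z-a\|}\le0\Big\},$$

and $\hat N(A,a)\subset N_c(A,a)$. If $Z$ is Asplund, the limiting normal cone $N_F(A,a)$ consists of the weak\* limits of sequences $z_k^*\in\hat N(A,a_k)$ with $A\ni a_k\to a$. In that case $\hat N\subset N_F\subset N_c$, and $B_{Z^*}$ is weak\* sequentially compact [17].

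We give $X\times Y$ the sum norm and set

$$D_c^*\Phi(x,y)(y^*):=\{x^*\in X^*:\ (x^*,-y^*)\in N_c(\mathrm{Gr}(\Phi),(x,y))\}.$$

The coderivatives $\hat D^*$ and $D_F^*$ are defined in the same way from $\hat N$ and $N_F$. The symbols $\partial$ and $\partial_c$ denote the convex and Clarke subdifferentials.

**Proposition 2.1** ([6, Sections 2.1–2.4]). *The set $\partial_cd_A(a)$ is a convex subset of $N_c(A,a)$ containing $0$. It contains every weak\* cluster point of a sequence $z_k^*\in\partial_cd_A(a_k)$ with $a_k\to a$. If a convex $L$-Lipschitz function $f$ has a local minimum over $A$ at $a$, then $0\in\partial f(a)+L\,\partial_cd_A(a)$.*

**Proposition 2.2** ([10]; see [21, Proposition 2.2]). *Let $Z$ be Asplund, and let a convex Lipschitz function $f$ have a local minimum over $A$ at $a$. For each $\tau>0$ there are $a'\in Z$ and $a''\in A$, both within $\tau$ of $a$, with $0\in\partial f(a')+\hat N(A,a'')+\tau B_{Z^*}$.*

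We use Ekeland's principle in the following form. If $F$ is continuous and bounded below on a complete metric space $(G,\rho)$ and $z_0\in G$, then some $z\in G$ with $F(z)\le F(z_0)$ minimizes $F+\rho(\cdot,z)$.

The function $q:=d_{-C}$ on $Y$ is sublinear, and

$$\partial q(y)=\{d^*\in C^+\cap S_{Y^*}:\ \langle d^*,y\rangle=q(y)\}\quad\text{for } y\notin-C. \tag{2.1}$$

**Lemma 2.1.** *Suppose that near $a$ the set $A$ is defined by finitely many inequalities $f_i\le0$, with each $f_i$ Lipschitz near $a$. Suppose also that, for some $h\in Z$ and $\delta>0$, we have $f_i(z+th)\le f_i(z)-\delta t$ for all $i$, all $z$ near $a$ and all small $t>0$. Then $\langle z^*,h\rangle<0$ for every nonzero $z^*\in N_c(A,a)$.*

*Proof.* Let $L>0$ be a common Lipschitz constant. If $\|h'-h\|\le\delta/L$, then $z+th'\in A$ for all $z\in A$ near $a$ and all small $t>0$. Hence $h$ is an interior point of $T_c(A,a)$. □

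The remaining lemmas serve the counterexamples. We shall also need the Josefson–Nissenzweig theorem [15, 18]: the dual unit sphere of every infinite dimensional Banach space contains a weak\* null sequence. The next lemma is due to Fonf and Zanco [11].

**Lemma 2.2.** *A sequence $(c_n)$ in $S_Y$ without convergent subsequences has a subsequence whose closed linear span has infinite codimension.*

*Proof.* Suppose first that a subsequence converges weakly to some $c$. By the Bessaga–Pełczyński selection principle, $\{c_n-c\}$ contains a basic sequence. Otherwise $\{c_n\}$ is not relatively weakly compact, and the Kadec–Pełczyński criterion gives the same conclusion with $c=0$ (see [1, Section 1.5] for both results). The even-numbered terms of a basic sequence span a closed subspace of infinite codimension, and adjoining $c$ preserves this property. □

**Lemma 2.3.** *Let $(p_n^*)$ and $(w_n^*)$ be weak\* null sequences in $S_{Y^*}$. After passing to a subsequence of each, there are $u_n,w_n\in6B_Y$ such that, for all $k$ and $n$,*

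$$\langle p_n^*,u_n\rangle=1,\qquad\langle w_k^*,u_n\rangle=0,\qquad\langle w_k^*,w_n\rangle=\begin{cases}1,&k=n,\\0,&k\ne n.\end{cases}$$

*Proof.* We use a gliding hump argument. Let $(e_n^*)$ be weak\* null in $S_{Y^*}$ and let $F\subset Y^*$ be a finite dimensional subspace. Then $d_F(e_n^*)>1/3$ for all large $n$. Otherwise some $f^*\in F$ satisfies $\limsup\|e_n^*-f^*\|\le1/3$ along a subsequence. Weak\* lower semicontinuity of the norm then gives $\|f^*\|\le1/3$, whence $1\le2/3$.

Now $d_F(e^*)$ is the norm of the restriction of $e^*$ to the common kernel of the elements of $F$. We can therefore choose inductively functionals $f_j^*$, taken alternately from the two given sequences, and vectors $v_j\in3B_Y$ such that

$$\langle f_j^*,v_j\rangle=1,\qquad \langle f_i^*,v_j\rangle=0\ \text{ and }\ |\langle f_j^*,v_i\rangle|\le2^{-j}\quad\text{for } i<j.$$

Define $V:\ell^1\to Y$ by $V\lambda:=\sum_i\lambda_iv_i$, and put $T\lambda:=(\langle f_j^*,V\lambda\rangle)_j$. Then $\|T-I\|\le1/2$ on $\ell^1$, so $\|VT^{-1}\|\le6$. The images under $VT^{-1}$ of the unit vectors of $\ell^1$ are biorthogonal to $(f_j^*)$. □

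The next lemma provides a function that is open at a uniform linear rate, although its strict directional derivatives at the origin all vanish.

**Lemma 2.4.** *Let $(w_k^*)$ be weak\* null in $S_{Y^*}$ and let $(w_k)\subset6B_Y$ be biorthogonal to it. There is a Lipschitz function $H:Y\to\mathbb R$ with the following properties.*

*(a) $H(y)$ is a convex combination of the numbers $\langle w_k^*,y\rangle$, and $H(y+v)=H(y)$ whenever $v\in\bigcap_k\ker w_k^*$.*

*(b) For each $h\in Y$, $H(y+th)-H(y)=o(t)$ as $y\to0$ and $t\downarrow0$.*

*(c) For all $y\in Y$ and $\Delta\in\mathbb R$ there is $y'$ with $H(y')=H(y)+\Delta$ and $\|y'-y\|\le36|\Delta|$.*

*Proof.* Put $r(y):=\sup_k|\langle w_k^*,y\rangle|$ and $s_k:=e^{-2k^2}$. Define $\zeta:(0,\infty)\to Y^*$ as follows: $\zeta(s_k)=w_k^*$, $\zeta$ is affine in $\log s$ on each $[s_{k+1},s_k]$, and $\zeta(s)=w_1^*$ for $s\ge s_1$. Let $\omega(s):=1/(2k+1)$ on $(s_{k+1},s_k]$ and $\omega(s):=1/3$ for $s>s_1$. Since $\log(s_k/s_{k+1})=2(2k+1)$,

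$$|\langle\zeta(s)-\zeta(s'),y\rangle|\le\omega(s)\,r(y)\log(s/s')\quad\text{for } 0<s'\le s.$$

Set $H(y):=\langle\zeta(r(y)),y\rangle$ if $r(y)>0$, and $H(y):=0$ otherwise. Property (a) is clear. We claim that if $s:=\max\{r(y),r(y')\}>0$, then

$$|H(y')-H(y)-\langle\zeta(s),y'-y\rangle|\le\omega(s)\,r(y'-y). \tag{2.2}$$

By symmetry, assume $s=r(y')$. The left side is then $|\langle\zeta(s),y\rangle-H(y)|$. It vanishes if $r(y)=0$, and otherwise it is at most

$$\omega(s)r(y)\log(s/r(y))\le\omega(s)(s-r(y))\le\omega(s)r(y'-y).$$

This proves (2.2), and so $H$ is Lipschitz. As $s\downarrow0$ we have $\omega(s)\to0$ and $\zeta(s)\to0$ weak\*, so (b) follows as well.

To prove (c), let $\Delta\ne0$ and $m:=\max\{r(y),2|\Delta|\}$. The interval $[m/2,2m]$ contains at most one $s_k$. On this interval, therefore, $\zeta$ takes its values in the convex hull of at most three of the $w_k^*$. Let $w$ be the sum of the corresponding vectors $w_k$. Then $\|w\|\le18$, $r(w)=1$, and $\langle\zeta(s),w\rangle=1$ for $s\in[m/2,2m]$.

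For $y'':=y+2\Delta w$, the number $\max\{r(y),r(y'')\}$ lies in $[m/2,2m]$. Hence (2.2) gives $|H(y'')-H(y)-2\Delta|\le2|\Delta|/3$. By the intermediate value theorem, $H$ takes the value $H(y)+\Delta$ on the segment $[y,y'']$. □

## 3. Fermat rules with positive multipliers in Banach spaces

We begin with the strengthened fuzzy rule. Assertion (i) by itself is (1.2).

**Theorem 3.1.** *Let $\Phi$ be closed and let $(\bar x,\bar y)$ be a local Pareto solution of (1.1). Let $K\subset C\setminus\{0\}$ and $M\subset X\times Y$ be compact, and let $\varepsilon>0$. Then there exist $(x,y)\in\mathrm{Gr}(\Phi)$, $y^*\in Y^*$, $x^*\in D_c^*\Phi(x,y)(y^*)$, $c^*\in C^+\cap S_{Y^*}$ and $\kappa>0$ such that*

*(i) $\|(x,y)-(\bar x,\bar y)\|\le\varepsilon$, $\|x^*\|\le\varepsilon$ and $\|y^*-c^*\|\le\varepsilon$;*

*(ii) $\langle y^*,k\rangle\ge\kappa$ for all $k\in K$;*

*(iii) $|\langle x^*,u\rangle|+|\langle y^*-c^*,v\rangle|\le\varepsilon\kappa$ for all $(u,v)\in M$;*

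*(iv) $|\langle x^*,x-\bar x\rangle|+|\langle y^*,y-\bar y\rangle|\le\varepsilon\kappa$.*

*Proof.* Write $Z:=X\times Y$. We may assume that $(\bar x,\bar y)=(0,0)$, $\varepsilon\le1$, $K\neq\emptyset$ and $\{0\}\times K\subset M$. Take $\delta>0$ with $\Phi(\delta B_X)\cap-C=\{0\}$, and put $G:=\mathrm{Gr}(\Phi)\cap\delta B_Z$. Fix $c_0\in C\cap S_Y$ and $\alpha:=\varepsilon/6$.

Since $C$ is closed and pointed, each $k\in K$ has $\langle d^*,k\rangle>0$ for some $d^*\in C^+$. By compactness, a finite sum of such functionals, suitably scaled, gives $k^*\in C^+$ with $\langle k^*,k\rangle\ge2$ on $K$.

Let $Q$ be the closed convex hull of $\{(\pm u,\pm v):(u,v)\in M\}$. It is compact, and $Q\subset RB_Z$ for some $R\ge1$. For $0<\eta<1$ define

$$E_\eta:=\{e^*\in B_{Z^*}:\ \sup_Q e^*\le\eta\},\qquad\|z\|_\eta:=\max_{e^*\in E_\eta}\langle e^*,z\rangle.$$

The set $E_\eta$ is invariant under a change of sign of either component, and $(\eta/R)B_{Z^*}\subset E_\eta\subset B_{Z^*}$. Thus $\|\cdot\|_\eta$ is a norm, with dual ball $E_\eta$, and

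$$(\eta/R)\|z\|\le\|z\|_\eta\le\|z\|. \tag{3.1}$$

Its unit ball is the bipolar of $B_Z\cup\eta^{-1}Q$, so it lies in the closed convex set $B_Z+\eta^{-1}Q$. Consequently, for $\lambda>0$,

$$\|z\|_\eta\le\lambda\eta\ \Longrightarrow\ z\in\lambda\eta B_Z+\lambda Q. \tag{3.2}$$

Consider the function

$$F_\eta(x,y):=q(y+\eta^2c_0)+\eta\langle k^*,y\rangle+\alpha\|(x,y)\|_\eta .$$

It is bounded below on $G$, and $F_\eta(0)\le\eta^2$. Ekeland's principle gives $z_\eta=(x_\eta,y_\eta)\in G$ that minimizes $f_\eta:=F_\eta+\alpha\|\cdot-z_\eta\|_\eta$ over $G$ and satisfies

$$q(y_\eta+\eta^2c_0)+\alpha\|z_\eta\|_\eta\le\eta^2+\eta\|k^*\|\,\|y_\eta\|. \tag{3.3}$$

We claim that $y_\eta\to0$ as $\eta\downarrow0$. The right side of (3.3) is $O(\eta)$. By (3.2) and the compactness of $Q$, every sequence $\eta_n\downarrow0$ has a subsequence along which $z_{\eta_n}$ converges to some $(x',y')\in G$. By (3.3), $q(y')=0$. Hence $y'\in\Phi(\delta B_X)\cap-C=\{0\}$, which proves the claim.

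The right side of (3.3) is therefore $o(\eta)$. Together with (3.1), this yields

$$q(y_\eta+\eta^2c_0)=o(\eta),\qquad\|z_\eta\|_\eta=o(\eta),\qquad z_\eta\to0. \tag{3.4}$$

Also $y_\eta+\eta^2c_0\notin-C$. Otherwise $y_\eta\in-C$, so that $y_\eta=0$ and $c_0\in-C$.

For small $\eta$, the convex function $f_\eta$ is $2$-Lipschitz and has a local minimum over $\mathrm{Gr}(\Phi)$ at $z_\eta$. Proposition 2.1 gives $d^*\in\partial q(y_\eta+\eta^2c_0)$ and $(u^*,v^*)\in2\alpha E_\eta$ with

$$(u^*,-(d^*+\eta k^*+v^*))\in2\,\partial_cd_{\mathrm{Gr}(\Phi)}(z_\eta). \tag{3.5}$$

Put $(x,y):=z_\eta$. In view of (2.1) and (3.4), we have obtained, for all small $\eta$, data satisfying

$$\begin{gathered}\|(x,y)-z_\eta\|\le\eta^2,\qquad d^*\in C^+\cap S_{Y^*},\qquad\langle d^*,y\rangle=o(\eta),\\ (u^*,v^*)\in3\alpha E_\eta,\qquad u^*\in D_c^*\Phi(x,y)(d^*+\eta k^*+v^*).\end{gathered} \tag{3.6}$$

The rest of the proof uses only (3.4) and (3.6). Let $\beta:=\|d^*+\eta k^*\|$, so that $\beta\to1$, and set

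$$x^*:=\frac{u^*}\beta,\qquad c^*:=\frac{d^*+\eta k^*}\beta,\qquad y^*:=c^*+\frac{v^*}\beta,\qquad\kappa:=\frac\eta\beta.$$

Since $3\alpha=\varepsilon/2$, assertions (i) and (iii) hold for small $\eta$. For $k\in K$ we have $\langle d^*+\eta k^*,k\rangle\ge2\eta$ and $|\langle v^*,k\rangle|\le\eta$, which gives (ii). Finally,

$$\beta\big(|\langle x^*,x\rangle|+|\langle y^*,y\rangle|\big)\le3\alpha\|(x,y)\|_\eta+|\langle d^*,y\rangle|+\eta\|k^*\|\,\|y\|=o(\eta).$$

So (iv) also holds for small $\eta$. □

**Theorem 3.2.** *Suppose that $\mathrm{Gr}(\Phi)$ is closed and convex, and let $(\bar x,\bar y)\in\mathrm{Gr}(\Phi)$. Then $\bar y\in\mathrm E(\Phi(X),C)$ if and only if the conclusion of Theorem 3.1 holds for all $K$, $M$ and $\varepsilon$.*

*Proof.* Only sufficiency needs proof. Suppose that $\bar y-k\in\Phi(\bar x+u)$ with $k\in C\setminus\{0\}$. Take $K=\{k\}$, $M=\{(u,0)\}$ and $\varepsilon=1/3$. As $(x^*,-y^*)$ is a normal in the sense of convex analysis, $\langle x^*,\bar x+u-x\rangle\le\langle y^*,\bar y-k-y\rangle$. Then (ii)–(iv) give

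$$\kappa\le\langle y^*,k\rangle\le-\langle x^*,u\rangle+\langle x^*,x-\bar x\rangle-\langle y^*,y-\bar y\rangle\le2\kappa/3,$$

a contradiction. □

*Example 3.1.* Let $X=Y=\ell^2$, $C=\ell^2_+$ and $\Phi(x)=\{(x_n/n)_n\}$. Problem (1.1) has no local Pareto solution. Yet (1.2) holds at every point of the graph for every $\varepsilon$, with $c^*$ a sufficiently remote unit vector. The condition of Theorem 3.1 rejects all of these points.

**Corollary 3.1.** *If $C$ is locally compact, then (1.3) is valid for $D_c^*$, and $c^*$ can be chosen in the interior of $C^+$.*

*Proof.* Apply Theorem 3.1 with $K=C\cap S_Y$ and $\varepsilon\le1/2$. By (ii), $y^*\in\mathrm{int}(C^+)$. By (i), $\|y^*\|\ge1/2$. Hence $D_c^*\Phi(x,y)(y^*/\|y^*\|)$ meets $2\varepsilon B_{X^*}$. □

*Remark.* If $\dim Y=\infty$, a locally compact cone is never SNC. Indeed, a weak\* null sequence $(w_n^*)$ in $S_{Y^*}$ tends to zero uniformly on the compact set $C\cap S_Y$. If $k^*$ is strictly positive on that set, then $w_n^*+t_nk^*\in C^+$ for suitable $t_n\to0$. So in infinite dimensions Corollary 3.1 concerns cones to which the exact rules for SNC cones do not apply.

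For completeness we prove the exact rule for SNC cones.

**Proposition 3.1.** *Let $C$ be SNC, let $\Phi$ be closed and let $(\bar x,\bar y)$ be a local Pareto solution of (1.1). Then $0\in D_c^*\Phi(\bar x,\bar y)(c^*)$ for some $c^*\in C^+\cap S_{Y^*}$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=1/n$. By (3.5), the resulting data can be taken to satisfy $(x_n^*,-y_n^*)\in4\,\partial_cd_{\mathrm{Gr}(\Phi)}(x_n,y_n)$. The sequence $(c_n^*)$ is not weak\* null, so it has a nonzero weak\* cluster point $c^*\in C^+$. By Proposition 2.1, $(0,-c^*)\in N_c(\mathrm{Gr}(\Phi),(\bar x,\bar y))$. It remains to normalize $c^*$. □

The next construction shows that there are no other cases.

**Proposition 3.2.** *Suppose that $C$ is not SNC and that $K\subset C\cap S_Y$ is not relatively compact. Then there is a closed set $A\subset Y$ with $0\in\mathrm E(A,C)$ and the following property. If $a\in A$, $\|a\|<1$ and $0\ne y^*\in-N_c(A,a)$, then $\langle y^*,k\rangle<0$ for some $k\in K$.*

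*Proof.* By Lemma 2.2, $K$ contains a sequence $(c_n)$ without convergent subsequences whose closed span $L$ has infinite codimension. The Josefson–Nissenzweig theorem, applied to $Y/L$, gives a weak\* null sequence $(w_k^*)$ in $S_{Y^*}$ vanishing on $L$. Since $C$ is not SNC, there is also a weak\* null sequence $(p_n^*)$ in $C^+\cap S_{Y^*}$.

Take $u_n$ and $w_n$ as in Lemma 2.3, and $H$ as in Lemma 2.4. Then $H(0)=0$, and $H$ is invariant under translation by multiples of any $c_n$ or $u_n$.

Let $\delta_n:=2^{-n-11}$. Passing to a subsequence of the pairs $(p_n^*,u_n)$, we may assume that $\langle p_n^*,c_n\rangle\le\delta_n$. Choose $j_n^*\in S_{Y^*}$ with $\langle j_n^*,c_n\rangle=1$, and define

$$\begin{aligned}f_n(y)&:=|H(y)-12\delta_n|-\delta_n(2-\langle j_n^*,y\rangle),\\ g_n(y)&:=\delta_n(3+2\langle j_n^*,y\rangle)+d_{\mathbb Rc_n}(y)^2-\langle p_n^*,y\rangle,\\ A_n&:=\{y\in B_Y:\ f_n(y)\le0,\ g_n(y)\le0\},\qquad A:=\{0\}\cup\bigcup_nA_n.\end{aligned}$$

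*Step 1: the structure of $A$.* On $-C\cap B_Y$ we have $g_n\ge\delta_n$, so $A_n\cap-C=\emptyset$. Hence $0\in\mathrm E(A,C)$. On $A_n$ we have $9\delta_n\le H\le15\delta_n$, so the closed sets $A_n$ are pairwise disjoint.

Suppose that $a_i\in A_{n_i}$, $n_i\to\infty$ and $a_i\to y$. Then

$$d_{\mathbb Rc_{n_i}}(a_i)^2\le\langle p_{n_i}^*,a_i\rangle\to0,$$

so $t_ic_{n_i}\to y$ for suitable scalars $t_i$. As $(c_n)$ has no convergent subsequence, $y=0$. It follows that $A$ is closed and coincides with $A_n$ near each point of $A_n$.

*Step 2: normals away from the origin.* For $t>0$,

$$f_n(y-tc_n)=f_n(y)-\delta_nt,\qquad g_n(y-tc_n)\le g_n(y)-\delta_nt.$$

Let $a\in A_n$ with $\|a\|<1$. By Lemma 2.1 with $h=-c_n$, every nonzero $y^*\in-N_c(A,a)$ satisfies $\langle y^*,c_n\rangle<0$. It remains to prove that $N_c(A,0)=\{0\}$.

*Step 3: an error bound uniform in $n$.* Let $v_n:=\max\{f_n,g_n,0\}$. We show that

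$$d_{A_n}(y)\le2000\,v_n(y)\quad\text{whenever }\ \|y\|+2000\,v_n(y)\le1/50. \tag{3.7}$$

On $\frac1{50}B_Y$, the function $g_n+p_n^*$ has Lipschitz constant at most $2\delta_n+2/50\le1/12$. In particular $g_n$ is $2$-Lipschitz there.

Write $v:=v_n(y)$. By Lemma 2.4(c), there is $y'$ with $\|y'-y\|\le72v$ and

$$|H(y')-12\delta_n|=\max\{|H(y)-12\delta_n|-2v,\ 0\}.$$

Put $y'':=y'+290v\,u_n$. Then $\|y''-y'\|\le1740v$ and $\|y''-y\|\le2000v$, so $y'$ and $y''$ lie in $\frac1{50}B_Y$. Since $g_n(y')\le145v$,

$$g_n(y'')\le145v+\tfrac1{12}\cdot1740v-290v=0.$$

Moreover $H(y'')=H(y')$. If this value is $12\delta_n$, then $f_n(y'')<0$. Otherwise

$$f_n(y'')\le f_n(y)-2v+2000\delta_nv\le0.$$

Thus $y''\in A_n$, and (3.7) follows.

*Step 4: the tangent cone at the origin.* Let $h\in Y$, $A\ni a_i\to0$ and $t_i\downarrow0$. If $a_i\ne0$, define $n_i$ by $a_i\in A_{n_i}$. If $a_i=0$, choose $n_i\ge i$ with $\delta_{n_i}\le t_i^2$. Each $A_n$ is closed and omits $0$, so $n_i\to\infty$. Since $v_n(0)=10\delta_n$, in both cases $v_{n_i}(a_i)\le10t_i^2$.

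By Lemma 2.4(b),

$$|f_{n_i}(a_i+t_ih)-f_{n_i}(a_i)|\le|H(a_i+t_ih)-H(a_i)|+\delta_{n_i}t_i\|h\|=o(t_i).$$

Since $(p_n^*)$ is weak\* null,

$$|g_{n_i}(a_i+t_ih)-g_{n_i}(a_i)|\le t_i\Big(\big(2\delta_{n_i}+2\|a_i\|+t_i\|h\|\big)\|h\|+|\langle p_{n_i}^*,h\rangle|\Big)=o(t_i).$$

Hence $v_{n_i}(a_i+t_ih)=o(t_i)$, and (3.7) yields $d_A(a_i+t_ih)=o(t_i)$. Thus $T_c(A,0)=Y$ and $N_c(A,0)=\{0\}$. □

**Theorem 3.3.** *Let $X$ and $Y$ be Banach spaces and let $K\subset C\cap S_Y$. The following statements are equivalent.*

*(a) For every closed $\Phi:X\to2^Y$, every local Pareto solution of (1.1) and every $\varepsilon>0$, there are $(x,y)\in\mathrm{Gr}(\Phi)$, $y^*\in Y^*$, $x^*\in D_c^*\Phi(x,y)(y^*)$ and $c^*\in C^+\cap S_{Y^*}$ satisfying (i) of Theorem 3.1, with $y^*\ge0$ on $K$.*

*(b) The set $K$ is relatively compact, or $C$ is SNC.*

*In particular, (1.3) is valid for $D_c^*$ if and only if $C$ is locally compact or SNC.*

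*Proof.* If (b) holds, then (a) follows from Theorem 3.1, applied to the closure of $K$, or from Proposition 3.1.

If (b) fails, take $A$ from Proposition 3.2 and let $\Phi(x):=A$ for all $x$. Then $(0,0)$ is a Pareto solution, and

$$N_c(\mathrm{Gr}(\Phi),(x,a))=\{0\}\times N_c(A,a). \tag{3.8}$$

For $\varepsilon<1$, condition (i) forces $\|y\|<1$ and $y^*\ne0$. So $y^*$ is negative somewhere on $K$, and (a) fails.

For the last assertion take $K=C\cap S_Y$ and normalize $y^*$ as in Corollary 3.1. □

We turn to the other error term.

**Theorem 3.4.** *Let $X$ and $Y$ be Banach spaces with $X\ne\{0\}$. Then (1.4) is valid for $D_c^*$ if and only if $C$ is SNC.*

*Proof.* Sufficiency follows from Proposition 3.1. Suppose that $C$ is not SNC. By Lemma 2.3, we can apply Lemma 2.4 to a sequence $(w_k^*)$ in $C^+$. The resulting function $H$ is nonpositive on $-C$. Choose $a^*\in S_{X^*}$ and $e\in X$ with $\langle a^*,e\rangle=1$, and define

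$$\psi(x,y):=(2+\langle a^*,x\rangle)\|y\|^2,\qquad g(x,y):=\psi(x,y)-H(y),\qquad\Phi(x):=\{y:\ g(x,y)\le0\}. \tag{3.9}$$

Then $\Phi$ is closed. If $\|x\|\le1$ and $y\in\Phi(x)\cap-C$, then $\|y\|^2\le H(y)\le0$. So $(0,0)$ is a local Pareto solution. We show that, at every point of the graph, $0\in D_c^*\Phi(x,y)(y^*)$ implies $y^*=0$. This excludes (1.4) for $\varepsilon<1$.

Suppose first that $y\ne0$. Since $g(x'-te,y')=g(x',y')-t\|y'\|^2$, Lemma 2.1 applies with $h=(-e,0)$. Every nonzero normal $(x^*,-y^*)$ at $(x,y)$ therefore has $\langle x^*,e\rangle>0$, as required.

Now suppose that $y=0$. The Lipschitz constant of $\psi$ on a ball about $(x,0)$ tends to zero with the radius. For $(x',y')$ near $(x,0)$, put $v:=\max\{g(x',y'),0\}$. Lemma 2.4(c) gives $y''$ with $H(y'')=H(y')+2v$ and $\|y''-y'\|\le72v$. If $(x',y')$ is close enough to $(x,0)$, then $\psi(x',y'')\le\psi(x',y')+v$, so $g(x',y'')\le0$. Thus

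$$d_{\mathrm{Gr}(\Phi)}\le72\max\{g,0\}\quad\text{near }(x,0).$$

By Lemma 2.4(b), $g(z+th)-g(z)=o(t)$ as $z\to(x,0)$ and $t\downarrow0$, for every $h\in X\times Y$. Hence $T_c(\mathrm{Gr}(\Phi),(x,0))=X\times Y$, and the normal cone at $(x,0)$ is trivial. □

## 4. Asplund space setting

In this section $X$ and $Y$ are Asplund spaces. The positive results can then be stated with smaller coderivatives.

**Theorem 4.1.** *Theorem 3.1 and Corollary 3.1 remain true with $\hat D^*$ in place of $D_c^*$.*

*Proof.* Follow the proof of Theorem 3.1 through (3.4). For small $\eta$, apply Proposition 2.2 to $f_\eta$ at $z_\eta$, with

$$0<\tau<\min\{\eta^2,\ \alpha\eta/R,\ q(y_\eta+\eta^2c_0)\}.$$

Note that $\tau B_{Z^*}\subset\alpha E_\eta$. We obtain points $(x',y')\in Z$ and $(x,y)\in\mathrm{Gr}(\Phi)$ within $\tau$ of $z_\eta$, together with $d^*\in\partial q(y'+\eta^2c_0)$ and $(u^*,v^*)\in3\alpha E_\eta$, such that

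$$u^*\in\hat D^*\Phi(x,y)(d^*+\eta k^*+v^*).$$

The choice of $\tau$ gives $q(y'+\eta^2c_0)>0$. By (2.1) and (3.4), $d^*\in C^+\cap S_{Y^*}$ and

$$\langle d^*,y\rangle=q(y_\eta+\eta^2c_0)+O(\eta^2)=o(\eta).$$

So (3.6) holds with $\hat D^*$. The rest of that proof, and the proof of Corollary 3.1, apply unchanged. □

**Theorem 4.2.** *Theorems 3.3 and 3.4 remain true with $D_F^*$ in place of $D_c^*$.*

*Proof.* Since $N_F\subset N_c$, the counterexamples still apply. Relatively compact sets $K$ are covered by Theorem 4.1.

If $C$ is SNC, apply Theorem 4.1 with $\varepsilon=1/n$. The sequence $(c_n^*)$ is not weak\* null and $B_{Y^*}$ is weak\* sequentially compact, so a subsequence converges weak\* to a nonzero $c^*\in C^+$. Then $0\in D_F^*\Phi(\bar x,\bar y)(c^*)$, and we normalize $c^*$. □

For the Fréchet coderivative, SNC is no longer enough, and neither is a nonempty interior. To see this we need a lemma.

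**Lemma 4.1.** *If $C$ is not locally compact, there are $c_n\in C\cap S_Y$ and $p_n^*\in C^+\cap S_{Y^*}$ such that $(c_n)$ has no convergent subsequence, $\langle p_n^*,c_n\rangle\to0$, and $(p_n^*)$ does not converge in norm.*

*Proof.* Call a sequence of pairs $(c_n,p_n^*)$ admissible if it has the first two of these three properties. Interlacing two admissible sequences gives an admissible one. It therefore suffices to find, for each $y^*\in C^+\cap S_{Y^*}$, an admissible sequence with $p_n^*\not\to y^*$. Fix $k_n\in C\cap S_Y$ without convergent subsequences.

If $y^*$ vanishes on $C$, take $c_n=k_n$ and $p_n^*=-y^*$.

Otherwise the open half-space $\{y^*>0\}$ meets $C$. It is not contained in $C$, because $C$ is pointed and $\ker y^*\ne\{0\}$. By connectedness, it contains a boundary point $b$ of $C$. We construct a bounded sequence $(b_n)$ of boundary points of $C$, without convergent subsequences, such that $\langle y^*,b_n\rangle\ge\langle y^*,b\rangle/2$.

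If $\mathrm{int}(C)=\emptyset$, take $b_n:=b+k_n$. If not, choose $e$ with $e+B_Y\subset C$ and $\tau>0$ with $\tau\langle y^*,e\rangle\le\langle y^*,b\rangle/2$. For $t<-\tau$ we have $b+\tau k_n+te\notin C$, since otherwise $b\in\mathrm{int}(C)$. So there is a least $t_n\in[-\tau,0]$ for which $b_n:=b+\tau k_n+t_ne$ belongs to $C$. These points have the required properties.

Separating from $C$ an exterior point within $1/n$ of $b_n$, we obtain $p_n^*\in C^+\cap S_{Y^*}$ with $\langle p_n^*,b_n\rangle\le1/n$. With $c_n:=b_n/\|b_n\|$, the sequence $(c_n,p_n^*)$ is admissible. Since $\inf_n\langle y^*,c_n\rangle>0$, we have $p_n^*\not\to y^*$. □

**Theorem 4.3.** *(a) Rule (1.3) is valid for $\hat D^*$ if and only if $C$ is locally compact.*

*(b) If $X\ne\{0\}$, rule (1.4) is valid for $\hat D^*$ if and only if $\dim Y=1$.*

*Proof.* (a) Sufficiency is contained in Theorem 4.1. Suppose that $C$ is not locally compact, and take $(c_n,p_n^*)$ from Lemma 4.1. Put $\delta_n:=\langle p_n^*,c_n\rangle+1/n$ and $\rho_n:=\sqrt{\delta_n}$. Choose $j_n^*\in S_{Y^*}$ with $\langle j_n^*,c_n\rangle=1$, and define

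$$g_n(y):=\delta_n(3+2\langle j_n^*,y\rangle)+n\max\{d_{\mathbb Rc_n}(y)-\rho_n,\ 0\}-\langle p_n^*,y\rangle,$$

$$A_n:=\{y\in B_Y:\ g_n(y)\le0\},\qquad A:=\{0\}\cup\bigcup_nA_n.$$

Each $A_n$ misses $-C$, and $d_{\mathbb Rc_n}\le\rho_n+1/n$ on $A_n$. As in Step 1 of Proposition 3.2, $A$ is closed and $0\in\mathrm E(A,C)$.

Let $a\in A_n$ with $\|a\|<1$. Then $\hat N(A,a)\subset\hat N(A_n,a)\subset N_c(A_n,a)$. Since $g_n(y-tc_n)\le g_n(y)-\delta_nt$ for $t>0$, Lemma 2.1 shows that $\hat N(A,a)\cap-C^+=\{0\}$.

Next we show that $\hat N(A,0)=\{0\}$, by a version of Phelps' parallel hyperplane argument [19]. Suppose that $-y^*\in\hat N(A,0)$ with $\|y^*\|=1$, and consider $n$ so large that $\rho_n\le1/40$. If $\|v\|\le4$ and $\langle p_n^*,v\rangle\ge20\rho_n$, then $\rho_nv/4\in A_n$. Hence there are $\varepsilon_n\to0$ such that $\langle y^*,v\rangle\ge-\varepsilon_n$ for all these $v$.

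Take $u_n\in2B_Y$ with $\langle p_n^*,u_n\rangle=1$. Use the preceding inequality for $v=u_n$ and for $v=h-\langle p_n^*,h\rangle u_n+20\rho_nu_n$ with $h\in B_Y$. It gives

$$\langle y^*,u_n\rangle\ge-\varepsilon_n,\qquad\|y^*-\langle y^*,u_n\rangle p_n^*\|\le\varepsilon_n+40\rho_n.$$

Therefore $\langle y^*,u_n\rangle\to1$ and $p_n^*\to y^*$ in norm, a contradiction. Since (3.8) also holds for $\hat N$, the constant multifunction $\Phi\equiv A$ violates (1.3) at $(0,0)$ for $\varepsilon<1$.

(b) If $\dim Y=1$, then $C^+\cap S_{Y^*}$ is a single functional $c^*$. At a local Pareto solution, $\langle c^*,y-\bar y\rangle\ge0$ for all nearby $(x,y)\in\mathrm{Gr}(\Phi)$. So $0\in\hat D^*\Phi(\bar x,\bar y)(c^*)$.

Let $\dim Y\ge2$. As $C^+$ separates the points of $Y$, it contains linearly independent functionals $b_1^*$ and $b_2^*$. Define $\Phi$ by (3.9) with $H:=\max\{b_1^*,b_2^*\}$. As before, $(0,0)$ is a local Pareto solution, and at points with $y\ne0$ the inclusion $0\in\hat D^*\Phi(x,y)(y^*)$ forces $y^*=0$.

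If $\langle b_i^*,v\rangle>0$ for $i=1$ or $i=2$, then $tv\in\Phi(x)$ for small $t>0$. Hence $0\in\hat D^*\Phi(x,0)(y^*)$ implies that $y^*$ is nonnegative on both half-spaces $\{b_i^*>0\}$. Thus $y^*$ is a multiple of both $b_1^*$ and $b_2^*$, and $y^*=0$. So (1.4) fails for $\varepsilon<1$. □

## 5. Necessary conditions for Pareto efficient points

A closed set $A\subset Y$ can be regarded as a multifunction on the space $X=\{0\}$. Theorems 3.1 and 4.1 then give the following strengthening of [21, Theorems 5.1 and 5.3].

**Theorem 5.1.** *Let $A$ be a closed subset of a Banach space $Y$, let $\bar a\in\mathrm E(A,C)$, let $K\subset C\setminus\{0\}$ be compact and let $\varepsilon>0$. Then there are $a\in A\cap(\bar a+\varepsilon B_Y)$ and $y^*\in-N_c(A,a)$ such that $y^*$ is within $\varepsilon$ of $C^+\cap S_{Y^*}$ and is strictly positive on $K$. If $Y$ is Asplund, $N_c$ can be replaced by $\hat N$.*

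The case $X=\{0\}$ of Theorems 3.3, 4.2 and 4.3(a) decides when efficient points can be approximated by points that have a nonzero normal in $-C^+$.

**Theorem 5.2.** *Let $Y$ be a Banach space. The inclusion*

$$\mathrm E(A,C)\subset\mathrm{cl}\{a\in A:\ N_c(A,a)\cap-C^+\ne\{0\}\}$$

*holds for every closed $A\subset Y$ if and only if $C$ is locally compact or SNC. If $Y$ is Asplund, the same equivalence holds for $N_F$, while the inclusion with $\hat N$ holds for every closed $A$ if and only if $C$ is locally compact.*

*Remark.* Consider the natural positive cone of $c_0$, $\ell^p$ or $L^p[0,1]$, where $1\le p<\infty$. Disjointly supported positive unit vectors show that it is not locally compact. Disjointly supported positive functionals of norm one are weak\* null, so it is not SNC either. For these cones, therefore, the term $\varepsilon B_{Y^*}$ cannot be deleted from (1.2), and neither can $\varepsilon B_{X^*}$ when $X\ne\{0\}$. By Theorems 3.1 and 3.3, a subset of $C\cap S_Y$ on which the multiplier can always be made nonnegative is then the same thing as a relatively compact one.
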